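# Keep the Last Good Model: Optimal Convergence of Filtered Decentralized Learning under Adaptive Rejections

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized learning (DL), a node that screens incoming models for backdoors sometimes discards an honest one. Biswas et al. bound the cost of these one-sided rejections for their defense, Argus. They assume a regular graph, a common rejection probability, independent verdicts and bounded data heterogeneity. We remove all four assumptions by changing the update rule, and we show that some change is necessary. Our rule, Cascade, sends one model per round and mixes accepted models with convex weights. It needs no acknowledgments or retransmissions. Rejections may be chosen adaptively, provided the wait for the next acceptance has conditional second moment at most $\tau^2$. On every connected graph of $n$ nodes, the mean squared gradient norm after $T$ rounds is $O(\sqrt{L\Delta\sigma^2/(nT)})$ plus a remainder of order $\tilde O(1/T)$. The leading term is optimal, and rejections, topology and heterogeneity enter only the remainder. A phased variant lowers the remainder to $\tilde O(\tau L\Delta/(\sqrt\gamma\,T))$, where $\gamma$ is the spectral gap. This matches the worst-case lower bound up to logarithms.

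## 1 Introduction

Nodes in DL train a common model by alternating local gradient steps with exchanges between neighbors [2]. Argus [1] protects this process against backdoors by letting each node reject suspicious models. False alarms then act as link failures that affect one direction only.

The convergence theorem of [1] treats these false alarms as independent coin flips of equal bias. A real verdict depends on the model received and on the receiver's data. Verdicts are also correlated over time, and ejecting attackers usually leaves an irregular graph, as Biswas et al. point out. Even in the idealized model, the leading term of their bound grows with the heterogeneity and with the inverse spectral gap.

We let each node keep the last model it accepted from each neighbor. A rejection then causes an error proportional to how fast the neighbor's model *moves*, however much the two nodes *disagree*. Momentum keeps this motion comparable to the useful progress of training. A short cascade of averaging layers removes the remaining disagreement.

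**Contributions.**

1. We show that the averaging rule of Argus has a non-vanishing error if regularity, equal rejection rates, or independence from the gradients is dropped (Proposition 2).
2. We introduce Cascade and prove that it attains the optimal leading term on every connected graph, under adaptive rejections and without bounded heterogeneity (Theorem 5). With exact gradients, the rate improves from $O(T^{-1/2})$ in [1] to $\tilde O(1/T)$.
3. We give a phased variant whose remainder is also optimal up to logarithms (Theorem 8), and a guarantee under attack that needs no bound on the damage done before ejection (Corollary 9).

## 2 Background and problem formulation

**Decentralized learning.** There are $n\ge2$ honest nodes with losses $\mathcal L_i:\mathbb R^d\to\mathbb R$. They start from a common point $\theta^0$ and minimize $\mathcal L=\frac1n\sum_i\mathcal L_i$ over $T\ge2$ rounds. Let $\theta_i^t$ be the model of node $i$ at round $t$, and let $\mathcal F_t$ be the history of rounds $0,\dots,t-1$. With $|\cdot|$ the Euclidean norm, we use the criterion of [1]:
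$$\mathcal E_T=\frac1{nT}\sum_{t=0}^{T-1}\sum_{i=1}^n\mathbb E|\nabla\mathcal L(\theta_i^t)|^2 .$$

**Assumption 1 (Losses and gradients).** Each $\mathcal L_i$ is $L$-smooth, and $\mathcal L(\theta^0)-\inf\mathcal L\le\Delta$ for some $\Delta>0$. Given $\mathcal F_t$, the stochastic gradients $g_i^t$ are independent across nodes, with mean $\nabla\mathcal L_i(\theta_i^t)$ and variance at most $\sigma^2$.

We say that heterogeneity is *bounded by* $\varsigma$ if $\frac1n\sum_i|\nabla\mathcal L_i(x)-\nabla\mathcal L(x)|^2\le\varsigma^2$ for all $x$. We write $\varsigma_0^2$ for the value of the left side at $x=\theta^0$, which is always finite.

**The Argus guarantee.** In Argus, a node takes a gradient step and averages the result uniformly with the models it accepts. Call the resulting mixing matrix $S^t$. Suppose that the attackers are gone, the graph is regular, and heterogeneity is bounded by $\varsigma$. Suppose also that rejections are i.i.d. and independent of the gradients. The main theorem of [1] then bounds $\mathcal E_T$ by
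$$O\left(\sqrt{\frac{L\Delta\,[\sigma^2+C_\rho\beta(\sigma^2+\varsigma^2)]}{nT}}+\sqrt[3]{\frac{L^2\Delta^2C_\rho(\sigma^2+\varsigma^2)}{T^2}}+\frac{L\Delta}T\right).\tag{1}$$
Here $\rho$ is the second largest eigenvalue of $\mathbb E[(S^t)^\top S^t]$, $C_\rho=\rho(1+3\rho)/(1-\rho)^2$, and $\beta=\frac1n\mathbb E|(S^t)^\top\mathbf 1-\mathbf 1|^2$. We have restored the lone $\sigma^2$, which appears in their proof but not in their statement.

Three of these hypotheses cannot be removed by a better analysis.

**Proposition 2 (Limits of re-scaled averaging).** Let $0<p<1$. In each case below there is a $1$-smooth quadratic instance on which the Argus rule obeys the stated bound, for all $T$ and all deterministic stepsizes.

1. With independent rejections at unequal rates, each at most $p$: $\mathcal E_T\ge p^2\varsigma^2/8$.
2. With an irregular graph and no rejections: $\mathcal E_T\ge2\varsigma^2/63$.
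3. With identical losses and i.i.d. rejections of rate $p$ that depend on the current gradients: $\mathcal E_T\ge p(1-p)\sigma^2/4$.

The first two cases are instances of the known bias of row-stochastic mixing. The proof is in Appendix C.

**Shortcomings of existing solutions.** Analyses of random mixing require the weights to be balanced in expectation [3, 4]. Reusing the last value received goes back to [5]. The method closest to Cascade is that of Zhou and Pu [6], which combines cached models with damped mixing. It achieves $O(T^{-1/3})$ for non-convex losses under bounded delays.

R-FAST [7] achieves $O(T^{-1/2})$ under packet loss and bounded delays, with constants exponential in $n$ and in the delay bound. It also transmits running sums of gradient trackers, which a detector built for models does not inspect. PULM-DGD [8] converges on time-varying row-stochastic networks with exact gradients and bounded connectivity windows. Its rate depends on the smallest entry of a product of mixing matrices, which can be exponentially small. Both methods allow directed graphs, which we do not.

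On reliable networks, the refined analysis of decentralized SGD in [9] still has a $T^{-2/3}$ heterogeneity term, while multi-round gossip is nearly optimal [10, 11]. If rejections were erasures, one could emulate a reliable network by repeating every message. A detector, however, may give the same verdict whenever it sees the same model. Our rules never need any particular message to pass.

**Borrowed ideas.** Cascades of consensus filters were introduced for tracking averages by Franceschelli and Gasparri [12]; see also [13]. Momentum has been used against Byzantine workers [14] and against data-dependent delays at a server [15]. Our main proof is a small-gain argument in the manner of [16], and it uses the whole spectrum as in [9]. The phased variant combines chaotic relaxation [17], Chebyshev acceleration [18] and the minibatch scheme of [10, 11]. What we add is the convergence guarantee under adaptive one-sided rejections.

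## 3 Design of Cascade

### 3.1 System and threat model

The honest nodes form a connected undirected graph. Its edges carry weights $w_{ij}=w_{ji}>0$ with $\sum_{j}w_{ij}\le1$, where sums over $j$ run over the neighbors of $i$. The weighted Laplacian $\Lambda$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$. We set
$$\gamma=\lambda_2,\qquad \chi^2=\frac1n\sum_{r\ge2}\lambda_r^{-2}\le\gamma^{-2}.$$

The detector is a black box. An adversary may choose its verdicts using the whole history and the current gradients, subject only to Assumption 3 below. Senders never learn the verdicts. As in the main theorem of [1], we first assume that attackers have been ejected. Section 4.3 covers the attack phase.

### 3.2 Cascade workflow

Node $i$ holds $k$ models $x_{1,i},\dots,x_{k,i}$, called *layers*, and its working model is $\theta_i=x_{k,i}$. It also keeps a cache $c_{\ell,ij}$ for each layer $\ell$ and neighbor $j$. Layers and caches start at $\theta^0$. Two momentum buffers $m_i'$ and $m_i$ start at $0$.

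> **Algorithm 1: Cascade, round $t$ at node $i$**
>
> Draw $g_i^t$ at $\theta_i^t$. Set $m_i'\leftarrow(1-\alpha)m_i'+\alpha g_i^t$, then $m_i\leftarrow(1-\alpha)m_i+\alpha m_i'$.
>
> Send layer number $1+(t\bmod k)$ to all neighbors.
>
> *Stage 1: Filtering.* If a received model $x_{\ell,j}^t$ is accepted, *refresh* its cache: $c_{\ell,ij}\leftarrow x_{\ell,j}^t$. Otherwise discard it.
>
> *Stage 2: Mixing.* For every layer $\ell$, set
> $$x_{\ell,i}^{t+1}=x_{\ell,i}^t+a\sum_jw_{ij}\,(c_{\ell,ij}-x_{\ell,i}^t)+\begin{cases}-\eta\, m_i&\ell=1,\\ b\,(x_{\ell-1,i}^t-x_{\ell,i}^t)&\ell\ge2.\end{cases}$$

Apart from the node's own gradient step, each new layer is a convex combination of its own layers and of models it has accepted.

### 3.3 Setting the Cascade hyperparameters

Let $K=k^2\tau L\Delta/(\gamma T)$, with $\tau$ from Assumption 3. We take
$$a=\frac1{64k\tau},\qquad\alpha=32L\eta,\qquad b=k\alpha,$$
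$$L\eta=\min\left\{\frac{\gamma}{4096k^2\tau},\ \sqrt{\frac{nL\Delta}{\sigma^2T}},\ \Big(\frac{L\Delta}{k^2\tau^2\chi^2\sigma^2T}\Big)^{1/4},\ \frac{\gamma}{2048k^2\tau}\Big(\frac K{\varsigma^2}\Big)^{\frac1{2k+1}}\right\}.\tag{2}$$
An entry with a zero denominator is omitted. The last entry is used only in part (b) of Theorem 5.

## 4 Convergence analysis

We first state the condition on rejections, then the rates, and then the guarantee under attack. Longer proofs are in the appendices. All constants hidden by $O(\cdot)$ in the statements below are absolute.

### 4.1 Waiting-time bounds

For a given cache, let $N^t$ be the least $r\ge1$ such that the cache is refreshed in round $t+r$. Rounds from $T$ onward count as refreshes.

**Assumption 3 (Bounded waiting).** There is $\tau\ge1$ such that $\mathbb E[(N^t)^2\mid\mathcal F_{t+1}]\le\tau^2$ for every cache and every $t$.

**Lemma 4.** Suppose that, given $\mathcal F_t$, each cache is refreshed in one of the rounds $t,\dots,t+B-1$ with probability at least $1-p>0$. Then Assumption 3 holds with $\tau=\sqrt2B/(1-p)$.

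*Proof.* We have $\mathbb P(N^t>sB\mid\mathcal F_{t+1})\le p^s$. The second moment is therefore at most $B^2\sum_{s\ge0}(2s+1)p^s=B^2(1+p)/(1-p)^2$. ∎

With $B=k$, the lemma covers the i.i.d. model of [1], link-dependent rates and Markov bursts, with any dependence between links. With $p=0$, it covers every adversarial pattern that refreshes each cache once in every $B$ rounds. A larger $B$ also allows for a neighbor being temporarily blocked.

### 4.2 Convergence rates

**Theorem 5 (Convergence rate of Cascade).** Let Assumptions 1 and 3 hold, and use the parameters of Section 3.3. Define
$$\Phi=\sqrt{\frac{L\Delta\sigma^2}{nT}}+\sqrt{k\tau\chi\sigma}\,\Big(\frac{L\Delta}T\Big)^{3/4}+\frac{\tau\,(k^2L\Delta+\varsigma_0^2)}{\gamma T}.$$

(a) If $k\ge\log_2T$, then $\mathcal E_T=O(\Phi)$, with no bound on heterogeneity.

(b) For any $k\ge1$, if heterogeneity is bounded by $\varsigma$, then $\mathcal E_T=O\big(\Phi+\varsigma^{\frac2{2k+1}}K^{\frac{2k}{2k+1}}\big)$.

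Thus a single layer already frees the leading term from the graph, the rejections and the heterogeneity. Further layers improve the heterogeneity exponent from $2/3$ toward $1$.

**Corollary 6.** Let Assumption 1 hold. Suppose that each transmitted model is rejected with probability at most $p<1$, given the earlier rounds. With $k=\lceil\log_2T\rceil$,
$$\mathcal E_T=O\left(\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{k^2(\sqrt n+k)L\Delta+k\varsigma_0^2}{(1-p)\,\gamma\,T}\right).\tag{3}$$

*Proof.* Apply Lemma 4 with $B=k$. The second term of $\Phi$ is the geometric mean of the first term and of $k\tau\chi\sqrt n\,L\Delta/T$, and $\chi\le1/\gamma$. ∎

**Remark 7.** We compare (3) with (1).

*(i) Exact gradients.* If $\sigma=0$, $\varsigma>0$ and $0<p<1$, then (1) has order $T^{-1/2}$, while (3) has order $\log^3T/T$.

*(ii) Sparse graphs.* On a ring with $w_{ij}=1/3$ and fixed $p\in(0,1)$, $\beta$ is a positive constant and $\mathbb ES^t=I-c\Lambda$ with $c\le1$. Jensen's inequality gives $\rho\ge(1-\gamma)^2$, so $C_\rho=\Omega(n^4)$. The leading term of (3) is thus smaller by a factor $\Omega(n^2)$. Our $1/T$ term has a larger coefficient than that of (1), so this gain concerns large $T$.

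*(iii) Local steps.* The proof uses the sending schedule only through Assumption 3. Nodes may therefore transmit only at every $G$-th step, while still mixing with their caches at each step. Then $B=kG$. After $T$ transmissions, (3) holds with $nGT$ in the first term and $k=\lceil\log_2(GT)\rceil$. The theorem of [1] requires $G=1$.

The remainder can be lowered further by giving up the single loop and the convex weights. The variant Anchor, specified in Appendix B, alternates between drawing a minibatch and averaging. It keeps one cache per neighbor, and uses at most one gradient and one message per node and round.

**Theorem 8 (Convergence rate of Anchor).** Let Assumptions 1 and 3 hold, and put $\iota=\log\big(2nT(1+\varsigma_0^2/(L\Delta))/\gamma\big)$. Then Anchor satisfies
$$\mathcal E_T=O\left(\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{\tau L\Delta\,\iota^3}{\sqrt\gamma\,T}\right).$$

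These rates can be compared with the lower bound of Lu and De Sa [10]. It concerns zero-respecting algorithms that draw $B$ gradients per node between exchanges. On a path, where $\gamma=\Theta(n^{-2})$, reaching a small squared gradient norm $\epsilon$ takes
$$\Omega\Big(\frac{L\Delta\sigma^2}{nB\epsilon^2}+\frac{L\Delta}{\sqrt\gamma\,\epsilon}\Big)$$
exchanges in the worst case. For integer $\tau$, a detector that accepts only in every $\tau$-th round allows $O(T/\tau)$ exchanges, with $B=\tau$. Within this class, the leading term of both theorems is therefore optimal, and Theorem 8 is worst-case optimal up to the factor $\iota^3$.

### 4.3 End-to-end guarantee

Now let attackers be present. Given the past, suppose that an honest sender is flagged with probability at most $p_{\rm fp}$ and an attacker with probability at least $1-p_{\rm fn}$. Assume that $\kappa:=1-p_{\rm fn}-p_{\rm fp}>0$. Let $\nu$ be the number of ordered pairs formed by an honest node and one of its neighbors.

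Nodes first exchange and inspect models for $T_{\rm ej}=\lceil2\kappa^{-2}\ln(2\nu/\delta)\rceil$ rounds. Each node ejects the neighbors it flagged in a fraction at least $p_{\rm fp}+\kappa/2$ of these rounds. It then resets to $\theta^0$ and runs Cascade with its remaining neighbors. Filtering continues, but there are no further ejections.

**Corollary 9 (Convergence under attack).** Let $\delta\in(0,1)$, let Assumption 1 hold, and let the honest subgraph be connected. With probability at least $1-\delta$, the average of $|\nabla\mathcal L(\theta_i^t)|^2$ over the honest nodes and the $T$ rounds after the reset is at most $2/\delta$ times the bound (3), taken with $p=p_{\rm fp}$.

Unlike the corresponding result of [1], this needs neither a regular honest subgraph nor a bounded transient. Its failure probability also has no term that grows with $T$.

## 5 Conclusions

One-sided rejections need not affect the leading convergence term of DL, even when they are chosen adaptively. Cascade achieves this with one model per round and convex mixing of accepted models. Anchor also brings the remainder within a polylogarithmic factor of optimal.

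**Limitations and future work.** Our positive results concern modified update rules. We have run no experiments and have not optimized the constants. Cascade stores $k$ models per neighbor, and both rules are tuned using $\tau$ and $\gamma$. A detector that keeps rejecting a slowly changing honest model has a large $\tau$, and permanent ejection of honest neighbors is not covered. As in [1], the detection model excludes attackers who behave well until they are trusted. We do not know whether a single-loop rule can match Theorem 8.

## References

[1] S. Biswas, A. Boutet, D. Frey, R. Gaudel, R. Guerraoui, M. Jacovella, A.-M. Kermarrec, D. Lerévérend, F. Taïani, M. de Vos. Your neighbors know: Leveraging local neighborhoods for backdoor detection in decentralized learning. arXiv:2605.19969.

[2] X. Lian et al. Can decentralized algorithms outperform centralized algorithms? NeurIPS 2017.

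[3] M. de Vos et al. Epidemic learning: Boosting decentralized learning with randomized communication. NeurIPS 2023.

[4] E. G. Larsson, N. Michelusi. Unified analysis of decentralized gradient descent: a contraction mapping framework. arXiv:2503.14353.

[5] J. Tsitsiklis, D. Bertsekas, M. Athans. Distributed asynchronous deterministic and stochastic gradient optimization algorithms. IEEE Trans. Automatic Control, 1986.

[6] Y. Zhou, S. Pu. Asynchronous decentralized SGD under non-convexity: A block-coordinate descent framework. arXiv:2505.10322.

[7] Z. Zhu, Y. Tian, Y. Huang, J. Xu, S. He. R-FAST: Robust fully-asynchronous stochastic gradient tracking over general topology. arXiv:2307.11617.

[8] L. Liang, Y. Song, K. Yuan. Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483.

[9] Y. Takezawa, A. Koloskova, S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154.

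[10] Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML 2021.

[11] K. Yuan et al. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. NeurIPS 2022.

[12] M. Franceschelli, A. Gasparri. Multi-stage discrete time and randomized dynamic average consensus. Automatica, 2019.

[13] E. Sebastián, E. Montijano, C. Sagüés, M. Franceschelli, A. Gasparri. Accelerated multi-stage discrete time dynamic average consensus. IEEE Control Systems Letters, 2023.

[14] S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML 2021.

[15] T. Dahan, R. Reshef, S. Goldstein, K. Y. Levy. Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum. arXiv:2605.02043.

[16] A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM J. Optimization, 2017.

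[17] D. Chazan, W. Miranker. Chaotic relaxation. Linear Algebra and its Applications, 1969.

[18] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML 2017.

## Appendix A. Proof of Theorem 5

### A.1 Notations

By translation, assume $\theta^0=0$. We stack the nodes' vectors as rows of $n\times d$ matrices, and identify a single vector with the matrix having $n$ copies of it as rows. For a random sequence $X=(X^t)_{0\le t<T}$, define
$$\|X\|^2=\frac1{nT}\sum_{t=0}^{T-1}\mathbb E\|X^t\|_F^2 .$$
All such norms below are finite, by Assumption 1 and induction on $t$.

Let $J=\frac1n\mathbf 1\mathbf 1^\top$ and $\Pi=I-J$. With $X^{-1}=0$ and $s\in\{0,b\}$, define
$$(ZX)^t=X^{t-1},\qquad D=I-Z,$$
$$(FX)^t=\alpha\sum_{r=0}^t(1-\alpha)^{t-r}X^r,\qquad (R_sX)^t=\sum_{r=0}^t\big((1-s)I-a\Lambda\big)^{t-r}X^r.$$
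These operators commute with one another and with $J$ and $\Pi$.

Put $q=b/(a\gamma)=2048k^2\tau L\eta/\gamma$. From (2) and $\gamma\le2$,
$$q\le\frac12,\qquad \alpha\le b\le a\le\frac1{64},\qquad\frac{L\eta}{a\gamma}=\frac q{32k}\le\frac1{64}.\tag{4}$$

Let $\nabla^t$ have rows $\nabla\mathcal L_i(\theta_i^t)$, and write $g=\nabla+\xi$. The momentum is $m=F^2g$. Let $c^t$ denote the caches after Stage 1 of round $t$. Define the staleness error and the velocity by
$$e_{\ell,i}^t=a\sum_jw_{ij}(c_{\ell,ij}^t-x_{\ell,j}^t),\qquad v_\ell^t=x_\ell^{t+1}-x_\ell^t .$$
For $\ell\ge2$, Algorithm 1 gives
$$x_1=ZR_0(e_1-\eta m),\qquad x_\ell=ZR_b(e_\ell+bx_{\ell-1}),\tag{5}$$
$$v_1=DR_0(e_1-\eta m),\qquad v_\ell=DR_be_\ell+bR_bZv_{\ell-1}.\tag{6}$$

We follow the mean of the first layer. Set
$$z=Jx_1,\qquad u^t=\nabla\mathcal L(z^t),\qquad h^t=\frac{z^t-z^{t+1}}\eta=Jm^t-\frac{Je_1^t}\eta,$$
$$V=\max_\ell\frac{\|v_\ell\|}\eta,\qquad\Gamma=\|\theta-z\|.$$
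Let $\varsigma_*=\varsigma_0$ in case (a) and $\varsigma_*=\varsigma$ in case (b). Finally, let $A$ be the sum of
$$A_1=\sqrt{\frac\Delta{\eta T}},\quad A_2=\sigma\sqrt{\frac\alpha n},\quad A_3=\frac{\alpha^{3/2}\sigma\chi}a,\quad A_4=\frac{\varsigma_0}{a\gamma}\sqrt{\frac\alpha T},\quad A_5=q^k\varsigma_* .$$

### A.2 Auxiliary lemmas

**Lemma 10 (Operator bounds).**

(i) The operators $Z$, $F$ and $bR_b$ have norm at most $1$, and $\|DF\|\le2\alpha$. For $s\in\{0,b\}$, $\|DR_s\|\le2$ and $\|R_s\Pi\|\le1/(a\gamma)$. Moreover, $DR_0J=J$.

(ii) If $X^0$ is deterministic, then $\|FDX\|\le\sqrt{\alpha/(nT)}\,\|X^0\|_F+\|D'X\|$, where $D'X$ is $DX$ with its entry at time $0$ set to zero.

(iii) $\|FJ\xi\|\le A_2$ and $\|R_0\Pi F\xi\|\le A_3/\alpha$.

*Proof.* In an orthonormal eigenbasis of $\Lambda$, each operator is a convolution in time. By Young's inequality, its norm is at most the largest $\ell^1$ norm of its kernels.

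On the eigenvalue $\lambda$, $R_s$ has kernel $(\mu^r)_{r\ge0}$, where $\mu=1-s-a\lambda\in[0,1]$ by (4). Its $\ell^1$ norm is $1/(s+a\lambda)$ when $\mu<1$. The kernel of $DR_s$ is $(1,\mu-1,\mu(\mu-1),\dots)$, which has $\ell^1$ norm at most $2$. The kernel of $F$ is $\alpha(\mu^r)_{r\ge0}$ with $\mu=1-\alpha$. This proves (i).

The kernel of $F$ has $\ell^2$ norm at most $\sqrt\alpha$. Applying this to the entry of $DX$ at time $0$, and (i) to the rest, proves (ii).

For a unit eigenvector $\phi$, the vectors $\phi^\top\xi^t$ are martingale differences with second moment at most $\sigma^2$. After convolution, the second moment is at most $\sigma^2$ times the squared $\ell^2$ norm of the kernel. This squared norm is at most $\alpha$ for $F$. For $R_0F$ on an eigenvalue $\lambda>0$, it is at most $\alpha/(a\lambda)^2$. Summing over the eigenvectors and dividing by $n$ proves (iii). ∎

The next lemma is the only step that involves the verdicts.

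**Lemma 11 (Staleness).** For every layer, $\|e_\ell\|\le2a\tau\|v_\ell\|\le\eta V/(32k)$.

*Proof.* Fix a cache $(\ell,i,j)$ and a sample path. Round $0$ may be counted as a refresh, since $c^0_{\ell,ij}=x^0_{\ell,j}$. Let $s<s'\le T$ be consecutive refresh rounds. Put $y_r=|v_{\ell,j}^{s'-r}|$ for $1\le r\le s'-s$, and $y_r=0$ for larger $r$. Let $Y_r=\sum_{r'\ge r}y_{r'}$.

At time $t=s'-r\ge s$, we have $N^t=r$ and $|c_{\ell,ij}^t-x_{\ell,j}^t|\le Y_r$. Summation by parts gives
$$\sum_rY_r^2=\sum_rr\,(Y_r^2-Y_{r+1}^2)\le2\sum_rr\,y_rY_r .$$
By Cauchy–Schwarz, $\sum_rY_r^2\le4\sum_rr^2y_r^2$, which is the dual Hardy inequality. Adding over all intervals between refreshes,
$$\sum_{t<T}|c_{\ell,ij}^t-x_{\ell,j}^t|^2\le4\sum_{t<T}(N^t)^2|v_{\ell,j}^t|^2 .$$
The velocity $v^t_{\ell,j}$ is $\mathcal F_{t+1}$-measurable. By Assumption 3, the right side has expectation at most $4\tau^2\sum_t\mathbb E|v_{\ell,j}^t|^2$.

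Jensen's inequality gives $|e_{\ell,i}^t|^2\le a^2\sum_jw_{ij}|c_{\ell,ij}^t-x_{\ell,j}^t|^2$. Sum over $i$ and $t$, and use $\sum_iw_{ij}\le1$. ∎

**Lemma 12 (Velocity).** $V\le2\|h\|+4A$.

*Proof.* By (6) and Lemmas 10 and 11, $\|v_\ell\|\le\|v_{\ell-1}\|+\eta V/(16k)$ for $\ell\ge2$. Hence $V\le\|v_1\|/\eta+V/16$. Next, (6) gives
$$\frac{v_1}\eta=\frac{DR_0e_1}\eta-Jm-R_0\Pi F\,(FD\Pi\nabla)-DF\,(R_0\Pi F\xi).$$
We bound the four norms in turn.

- The first is at most $V/16$.
- The second is at most $\|h\|+V/32$, because $Jm=h+Je_1/\eta$.
- Smoothness gives $\|D'\Pi\nabla\|\le L\|v_k\|\le L\eta V$. By Lemma 10(ii) and (4), the third is at most $A_4+V/64$.
- The fourth is at most $2A_3$.

Together these give $V\le\frac{11}{64}V+\|h\|+2A_3+A_4$, and the claim follows. ∎

**Lemma 13 (Distance to the mean).** $L\Gamma\le V/16+A$.

*Proof.* We have $\Gamma\le\|Jx_k-Jx_1\|+\|\Pi x_k\|$.

Averaging the update of layer $\ell\ge2$ over the nodes gives $b\,J(x_{\ell-1}-x_\ell)=J(v_\ell-e_\ell)$. Since $b=32kL\eta$,
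$$L\|Jx_k-Jx_1\|\le\frac{kL}b\cdot\frac{33}{32}\eta V=\frac{33}{1024}V .$$

By (5) and Lemmas 10 and 11,
$$\|\Pi x_1\|\le\frac\eta{a\gamma}\Big(\frac V{32}+\|\Pi\nabla\|\Big)+\frac{\eta A_3}\alpha,\qquad\|\Pi x_\ell\|\le\frac\eta{a\gamma}\cdot\frac V{32}+q\|\Pi x_{\ell-1}\| .$$
Unrolling this recursion and using (4) gives $L\|\Pi x_k\|\le V/1024+(q^k\|\Pi\nabla\|+A_3)/32$. Therefore
$$L\Gamma\le\frac{34}{1024}V+\frac{q^k\|\Pi\nabla\|+A_3}{32}.\tag{7}$$

*Case (a).* The sequence $\nabla^t-\nabla^0$ is the convolution of $D'\nabla$ with a kernel of at most $T$ ones. Thus $\|\Pi\nabla\|\le\varsigma_0+TL\eta V$. Since $q^kT\le1$ and $L\eta\le1/32$, we get $q^k\|\Pi\nabla\|\le A_5+V/32$.

*Case (b).* Comparing $\nabla\mathcal L_i(\theta_i^t)$ with $\nabla\mathcal L_i(z^t)$ gives $\|\Pi\nabla\|\le\varsigma+L\Gamma$. Hence $q^k\|\Pi\nabla\|\le A_5+L\Gamma/2$.

In both cases, (7) implies the claim. ∎

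### A.3 Descent and choice of stepsize

Smoothness gives $\mathcal L(z^{t+1})\le\mathcal L(z^t)-\eta\langle u^t,h^t\rangle+\frac{L\eta^2}2|h^t|^2$. Use $2\langle u,h\rangle=|u|^2+|h|^2-|h-u|^2$, sum over $t$, and take expectations:
$$\|u\|^2+(1-L\eta)\|h\|^2\le\frac{2\Delta}{\eta T}+\|h-u\|^2 .\tag{8}$$

To bound the last term, write
$$h-u=-\frac{Je_1}\eta+F^2(J\nabla-u)+F^2J\xi+(F^2-I)u .$$
The first three terms have norms at most $V/32$, $L\Gamma$ and $A_2$. For the fourth, we use
$$F^2-I=-\frac{1-\alpha}\alpha(F+I)FD,\qquad |u^0|^2\le2L\Delta,\qquad\|D'u\|\le L\eta\|h\|.$$
Lemma 10(ii) and $\alpha=32L\eta$ then give
$$\|(F^2-I)u\|\le\frac2\alpha\Big(\sqrt{\frac{2\alpha L\Delta}T}+L\eta\|h\|\Big)=\frac{A_1}2+\frac{\|h\|}{16}.$$
By Lemmas 13 and 12,
$$\|h-u\|\le\frac3{32}V+\frac{\|h\|}{16}+2A\le\frac{\|h\|}4+3A .$$

Inserting this in (8) gives $\|u\|^2+\frac45\|h\|^2\le20A^2$. Hence $\|u\|\le5A$ and $\|h\|\le5A$. It follows that $V\le14A$ and $L\Gamma\le2A$, so
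$$\mathcal E_T\le(\|u\|+L\Gamma)^2\le49A^2\le245\sum_{r=1}^5A_r^2 .$$

It remains to substitute (2). The reciprocal of a minimum is at most the sum of the reciprocals, so
$$A_1^2=O\Big(K+\sqrt{\tfrac{L\Delta\sigma^2}{nT}}+\sqrt{k\tau\chi\sigma}\,\big(\tfrac{L\Delta}T\big)^{3/4}+\varsigma^{\frac2{2k+1}}K^{\frac{2k}{2k+1}}\Big),$$
where the last term is present only in case (b). The other four quantities are bounded as follows.

- The second entry of (2) gives $A_2^2=O(\sqrt{L\Delta\sigma^2/(nT)})$.
- The third entry gives $A_3^2=O(\sqrt{k\tau\chi\sigma}\,(L\Delta/T)^{3/4})$.
- Since $\alpha/(a\gamma)\le1/(2k)$, we have $A_4^2\le32\tau\varsigma_0^2/(\gamma T)$.
- In case (a), $A_5^2\le\varsigma_0^2/T^2\le\tau\varsigma_0^2/(\gamma T)$. In case (b), the fourth entry gives $q\le(K/\varsigma^2)^{1/(2k+1)}$, so $A_5^2\le\varsigma^{2/(2k+1)}K^{2k/(2k+1)}$.

This proves Theorem 5. ∎

## Appendix B. Proof of Theorem 8

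For a random matrix $y$, write $\|y\|_*=(\mathbb E\|y\|_F^2)^{1/2}$. Let $Q=(I+\Lambda)^{-1}$. This matrix is symmetric and entrywise nonnegative, and $Q\mathbf 1=\mathbf 1$.

### B.1 Anchored gossip

Given an input $y$, node $i$ sets $x_i$ and all its caches to $y_i$. In each round it sends $x_i$, refreshes the caches of accepted models, and sets
$$x_i\leftarrow\frac{y_i+\sum_jw_{ij}c_{ij}}{1+\sum_jw_{ij}} .$$
The fixed point is $x^*=Qy$, whatever the verdicts are.

**Lemma 14.** For $0<\varepsilon_0\le1$, after $O(\tau\log(2n)\log(2n/\varepsilon_0))$ rounds the output $\tilde Q(y)$ satisfies $\|\tilde Q(y)-Qy\|_*\le\varepsilon_0\|\Pi y\|_*$.

*Proof.* Let $W$ be the largest of the errors $|x_i-x_i^*|$ and $|c_{ij}-x_j^*|$. The rows of $x^*$ lie in the convex hull of the rows of $y$, so initially $W\le2\|\Pi y\|_F$. An update makes $|x_i-x_i^*|$ at most half the largest cache error. Hence $W$ never increases, and it has halved once one round has passed and every cache has then been refreshed.

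By Assumption 3 and Markov's inequality, a cache misses $\lceil2\tau\rceil$ consecutive rounds with conditional probability at most $1/4$. There are fewer than $n^2$ caches. So $W$ halves, with conditional probability at least $3/4$, in each block of $1+\lceil2\tau\rceil\lceil\log_2(2n)\rceil$ rounds. Each block therefore multiplies $\mathbb EW^2$ by at most $7/16$. After $s$ blocks, $\|x-Qy\|_*^2\le4n2^{-s}\|\Pi y\|_*^2$. ∎

### B.2 Accelerated averaging

**Lemma 15.** For $0<\varepsilon\le1$, there is a procedure $\mathrm{Avg}$ that uses $H_0=O(\tau\gamma^{-1/2}\log^3(2n/(\gamma\varepsilon)))$ rounds and satisfies $\|\mathrm{Avg}(y)-Jy\|_*\le\varepsilon\|\Pi y\|_*$.

*Proof.* Let $M=\lceil10/\sqrt\gamma\rceil$ and $\varepsilon_0=\varepsilon/(8M^2)$. A *sweep* computes
$$y^0=y,\qquad y^1=\tilde Q(y^0),\qquad y^{r+1}=2\tilde Q(y^r)-y^{r-1},$$
and returns $\hat y=\frac1M\sum_{r<M}y^r$.

Let $\mathsf T_r$ and $\mathsf U_r$ be the Chebyshev polynomials of the first and second kind. With exact products, $y^r=\mathsf T_r(Q)y$, which preserves $Jy$. On the range of $\Pi$, every eigenvalue $\cos\varphi$ of $Q$ satisfies $\sin^2(\varphi/2)\ge\gamma/6$. Therefore
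$$\Big|\frac1M\sum_{r<M}\cos r\varphi\Big|\le\frac1{M\sin(\varphi/2)}\le\frac14 .$$

With inexact products, the deviation is
$$\delta^r:=y^r-\mathsf T_r(Q)y=\sum_{s<r}\mathsf U_{r-1-s}(Q)\,\omega^s,$$
where the error $\omega^s$ of step $s$ satisfies $\|\omega^s\|_*\le2\varepsilon_0\|\Pi y^s\|_*$. The spectral norms of $\mathsf T_r(Q)$ and $\mathsf U_r(Q)$ are at most $1$ and $r+1$. Thus $\bar\delta=\max_{r<M}\|\delta^r\|_*$ satisfies $\bar\delta\le M^2\varepsilon_0(\|\Pi y\|_*+\bar\delta)$, which gives $\bar\delta\le\frac\varepsilon4\|\Pi y\|_*$. Hence
$$\|\Pi\hat y\|_*\le\tfrac12\|\Pi y\|_*,\qquad\|J\hat y-Jy\|_*\le\tfrac\varepsilon4\|\Pi y\|_* .$$
Let $\mathrm{Avg}$ consist of $\lceil\log_2(2/\varepsilon)\rceil$ successive sweeps. The final disagreement and the total drift of the mean are each at most $\frac\varepsilon2\|\Pi y\|_*$. ∎

### B.3 The Anchor protocol and its rate

Set
$$\eta=\frac1{2L},\qquad\varepsilon=\frac1{6\sqrt n\,T\,(1+\varsigma_0/\sqrt{L\Delta})},\qquad H=\max\Big\{H_0,\Big\lceil\sigma\sqrt{T/(nL\Delta)}\Big\rceil\Big\}.$$
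Phase $r$ lasts $2H$ rounds, during which the working models $\theta^r$ stay fixed. In the first $H$ rounds, each node averages $H$ stochastic gradients, forming $g^r$. In the remaining rounds, the nodes compute $\theta^{r+1}=\mathrm{Avg}(\theta^r-\eta g^r)$. Rounds without gossip count as refreshes in Assumption 3.

We claim that $\mathcal E_T=O(L\Delta H/T+\sigma^2/(nH))$, which proves the theorem by the choice of $H$. If $2H>T$, the models never move and $\mathcal E_T\le2L\Delta$, so the claim holds. Otherwise let $T'=\lceil T/(2H)\rceil$. If the last phase is cut short, complete it virtually with an exact average.

We use the notation of Section A.1 over the $T'$ phases, now with $z=J\theta$ and $h^r=(z^r-z^{r+1})/\eta$. Write $\theta^{r+1}=J(\theta^r-\eta g^r)+f^r$. Then $\Gamma=\|\Pi\theta\|\le\|f\|$. Lemma 15 and smoothness give
$$\|f\|\le\varepsilon\big(\Gamma+\eta\|\Pi\nabla\|+\eta\sigma/\sqrt H\big),\qquad\|\Pi\nabla\|\le\varsigma_0+L\Gamma+TL\eta\|h\| .$$
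With $A'=\sqrt{L\Delta/T'}+\sigma/\sqrt{nH}$, these imply
$$\frac{\|f\|}\eta\le2\varepsilon\big(\varsigma_0+\sigma/\sqrt H\big)+\varepsilon T\|h\|\le A'+\frac{\|h\|}6 .$$
Since $h=Jg-Jf/\eta$,
$$\|h-u\|\le L\Gamma+\frac\sigma{\sqrt{nH}}+\frac{\|f\|}\eta\le\frac{\|h\|}4+3A' .$$
Inequality (8) holds with $T'$ in place of $T$ and gives $\|u\|^2+\frac38\|h\|^2\le22A'^2$. Thus $\|u\|$, $\|h\|$ and $L\Gamma$ are all $O(A')$. Finally, $2HT'\le2T$, so $\mathcal E_T\le2(\|u\|+L\Gamma)^2=O(A'^2)$. This is the claim. ∎

## Appendix C. Proof of Proposition 2

For the first two cases, take $\sigma=0$ and $\mathcal L_i(\theta)=\frac12(\theta-o_i)^2$ on $\mathbb R$, with $\sum_io_i=0$. Then $\nabla\mathcal L(\theta)=\theta$. Let $\pi$ be the stationary distribution of $\mathbb ES^t$. The mean $\mu^t=\pi^\top\mathbb E\theta^t$ satisfies
$$\mu^{t+1}=(1-\eta_t)\mu^t+\eta_t\pi^\top o .$$
Start all nodes at $\pi^\top o$, so that $\mu^t$ is constant. Jensen's inequality gives $\mathcal E_T\ge(\pi^\top o)^2/(n\max_i\pi_i)$.

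1. Take two nodes and $o=(\varsigma,-\varsigma)$. Node 1 rejects with probability $p$, and node 2 never rejects. Then $\pi=(1,1-p)/(2-p)$ and $\pi^\top o\ge p\varsigma/2$.

2. Take the path on three nodes and $o=(-1,2,-1)\varsigma/\sqrt2$. Then $\pi=(2,3,2)/7$ and $\pi^\top o=\sqrt2\varsigma/7$.

3. Take two nodes with $\mathcal L_i(\theta)=\theta^2/2$. Let $I_i^t$ be i.i.d. Bernoulli$(p)$, and set $g_i^t=\theta_i^t+\sigma(I_i^t-p)/\sqrt{p(1-p)}$. Reject the update of node $i$ exactly when $I_i^t=1$. With $y_i=\theta_i^t-\eta_tg_i^t$, the Argus rule reads $\theta_1^{t+1}=y_1+\frac12(1-I_2^t)(y_2-y_1)$. By symmetry the nodes have a common mean $\mu^t$, and
$$\mu^{t+1}=(1-\eta_t)\mu^t+\tfrac12\eta_t\sigma\sqrt{p(1-p)} .$$
Starting at $\frac12\sigma\sqrt{p(1-p)}$ keeps this mean constant, and Jensen's inequality concludes. ∎

## Appendix D. Proof of Corollary 9

Fix an honest node and one of its neighbors. By the Azuma–Hoeffding inequality, the ejection test errs on this pair with probability at most $\exp(-T_{\rm ej}\kappa^2/2)\le\delta/(2\nu)$. So with probability at least $1-\delta/2$, every honest node ejects exactly its malicious neighbors.

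This event is determined before the reset. Conditionally on any history in it, the subsequent run satisfies the hypotheses of Corollary 6 on the honest subgraph, with $p=p_{\rm fp}$. By Markov's inequality, the average squared gradient norm exceeds $2/\delta$ times the bound (3) with conditional probability at most $\delta/2$. Adding the two failure probabilities completes the proof. ∎
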